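# SHARP BOUNDS FOR THE MESH DEPENDENCE OF NEWTON'S METHOD UNDER HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

We compare the numbers of Newton steps needed by an operator equation and by a stable, consistent discretization. Both iterations start near a regular solution, and the tolerance is at least the discretization error. If the derivatives are Hölder continuous with exponent $0<p<1$, each number is at most $\kappa$ times the other plus one, where $\kappa=\log(1+1/p)/\log(1+p)$. This factor cannot be lowered. If the undiscretized iteration has order exactly $1+p$, a bounded difference is guaranteed if and only if $p\ge(\sqrt5-1)/2$. For convex two-point problems obeying the maximum principle, the difference is at most logarithmic in the number of steps, and we find the best coefficient. The extremal examples use the three-point difference scheme on suitable sequences of meshes.

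## 1. INTRODUCTION

Suppose that an equation

$$F(x)=0\tag{1}$$

in a Banach space $E$ is discretized as $F_h(y)=0$, and that Newton's method is applied to both equations:

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n),\qquad y_{n+1}=y_n-F_h'(y_n)^{-1}F_h(y_n).\tag{2}$$

Let $N(\varepsilon)$ and $N_h(\varepsilon)$ be the numbers of steps after which the two errors are at most $\varepsilon$. For Lipschitz derivatives, Allgower, Böhmer, Potra and Rheinboldt [1] proved that $y_n$ follows $x_n$ to within a multiple of the discretization error $\delta$. This gives the mesh independence principle

$$|N(\varepsilon)-N_h(\varepsilon)|\le1.\tag{3}$$

Their estimate is uniform in $n$, so it allows the natural choice of a tolerance of size $\delta$. Affine invariant versions are given in [5, 12].

For derivatives that are only Hölder continuous, Newton's method has order $1+p$ [7]. Argyros [2] treated this case by nondiscrete induction [11], with the rate of convergence $\omega(r)=r^{1+p}$, and illustrated it on the three-point discretization of a boundary value problem. That example contains both of the processes (2). A common rate bounds both counts by $O(\log\log(1/\varepsilon))$, but it does not compare one with the other.

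Mesh independence under Hölder conditions is considered in [3, 4], and (3) does remain true for fixed $\varepsilon$ as $h\to0$. For semismooth equations, [6] gives a common linear rate. Mesh-dependent counts are found in [10], for problems whose undiscretized iteration is not well defined. We ask what remains of (3) when both iterations converge with order $1+p$ and $\varepsilon$ may be as small as $\delta$. To our knowledge this question has not been considered. Put

$$\kappa=\frac{\log(1+1/p)}{\log(1+p)},\qquad \kappa'=\frac{\kappa}{\kappa-1}.\tag{4}$$

Under the local hypotheses of Section 2, and for $\delta\le\varepsilon<1$, we prove the following:

- (i) $N_h\le\kappa N+1$ and $N\le\kappa N_h+1$, and $\kappa$ is the best factor in both inequalities. For $p=\frac12$, the exponent used in [2], it is $2.709\ldots$
- (ii) If $\{x_n\}$ has order exactly $1+p$, the best factor between the larger and the smaller count is $\max\{1,\kappa-1\}$. It equals one precisely when $p\ge(\sqrt5-1)/2$.
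- (iii) For convex two-point problems obeying the maximum principle, $|N-N_h|\le\log(N+1)/\log\kappa'+O(1)$, and the coefficient is the best possible.

We end with two examples. The first shows that the nonlinearity of [2], with any continuous right-hand side, retains (3) for every $p$. Here $\delta$ must be small, $\varepsilon$ must exceed a fixed multiple of $\delta$, and $\{x_n\}$ must not terminate. The second proves the optimality statements, using nonlinearities constructed for the purpose.

## 2. PRELIMINARIES

Let $0<p\le1$. As in [2], we write $F'\in H_U(c,p)$ if $\|F'(x)-F'(y)\|\le c\|x-y\|^p$ on $U$. Integration along a segment gives the usual estimate.

**LEMMA 1.** *If $U$ is convex and $F'\in H_U(c,p)$, then for $x,y\in U$*

$$\|F(y)-F(x)-F'(x)(y-x)\|\le\frac{c}{1+p}\|y-x\|^{1+p}.$$

Let $F$ and $F_h$ act in Banach spaces $E$ and $E_h$ and have zeros $x^*$ and $y^*$. We assume that, on the balls of radius $(16cd)^{-1/p}$ about these zeros, both derivatives belong to $H(c,p)$ and have inverses of norm at most $d$. The constants $c,d$ do not depend on $h$, and the radius can be reduced by increasing $c$. We take this radius as the unit of length in both spaces. Thus the balls have radius one and $cd=1/16$.

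Let $R:E\to E_h$ be linear, with $\|R\|\le1$. Write

$$e_n=\|x_n-x^*\|,\qquad e_n^h=\|y_n-y^*\|,\qquad u_n=\|y_n-Rx_n\|.$$

The defect of a step from $a$ to $a_+$ in $E_h$ is $\tau(a,a_+)=F_h(a)+F_h'(a)(a_+-a)$.

**DEFINITION 1:** Let $0<\delta\le1/8$. The iterations (2) are *$\delta$-consistent* if $e_0\le1/4$ and, for all $n$,

$$u_0\le\delta,\quad \|y^*-Rx^*\|\le\delta,\quad 4d\,\|\tau(Rx_n,Rx_{n+1})\|\le\delta,\quad e_n\le\|R(x_n-x^*)\|+\delta.\tag{5}$$

We assume $\delta$-consistency throughout. For $0<\varepsilon<1$ put

$$N=\min\{n:e_n\le\varepsilon\},\quad N_h=\min\{n:e_n^h\le\varepsilon\},\quad m=\min\{N,N_h\},\quad M=\max\{N,N_h\}.$$

The iterates of $\omega(r)=r^{1+p}$ are $\omega^{(n)}(r)=r^{(1+p)^n}$. We often use (4) in the form $(1+p)^{\kappa-1}=1/p$.

**LEMMA 2.**

(a) *Both iterations are well defined, $e_{n+1}\le\omega(e_n)/16$, and $e_n\le\omega^{(n)}(1/2)$. If $e_n\le4\eta$, then $e_{n+k}\le\omega^{(k)}(\eta)$ for $k\ge1$. The same statements hold for $e_n^h$.*

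(b) *For all $n$,*

$$u_{n+1}\le\tfrac1{16}u_n^p(u_n+2e_n)+\tfrac14\delta,\tag{6}$$

$$|e_n-e_n^h|\le u_n+2\delta\le3\delta^{p^n}.\tag{7}$$

PROOF: We have $e_0^h\le e_0+2\delta\le1/2$. Part (a) follows by applying Lemma 1 to

$$F'(x_n)(x_{n+1}-x^*)=F(x^*)-F(x_n)-F'(x_n)(x^*-x_n)$$

and to its discrete counterpart, and using $4^{1+p}\le16$.

Expanding the defects gives the identity

$$\begin{aligned}F_h'(a)(a_+-b_+)={}&[F_h(b)-F_h(a)-F_h'(a)(b-a)]\\&+(F_h'(a)-F_h'(b))(b-b_+)+\tau(a,a_+)-\tau(b,b_+).\end{aligned}\tag{8}$$

Taking $(a,a_+)=(y_n,y_{n+1})$ and $(b,b_+)=(Rx_n,Rx_{n+1})$ proves (6). Induction gives $u_n\le\delta^{p^n}$, and (7) then follows from (5). ■

Our model problem is

$$-x''+f(t,x)=0,\qquad x(0)=x(1)=0,\tag{9}$$

where $f$ and $f_x$ are continuous and $f_x$ is $p$-Hölder in $x$, uniformly in $t$. Let $1/h$ be an integer, and let $\Delta_hy(t)=h^{-2}(y(t-h)-2y(t)+y(t+h))$ on the grid of width $h$. Let $G$ and $G_h$ be the inverses of $-d^2/dt^2$ and $-\Delta_h$ with zero boundary values. Both have maximum norm at most $1/8$.

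For (9) we take $E$ and $E_h$ to be the continuous functions and the grid functions vanishing at $0$ and $1$. They carry maximum norms, rescaled as above. The map $R$ is restriction to the grid, and

$$F(x)=x+Gf(\cdot,x),\qquad F_h(y)=y+G_hf(\cdot,y).$$

Then $\{y_n\}$ is the Newton sequence of the three-point scheme $-\Delta_hy+f(\cdot,y)=0$, and

$$F_h'(y)^{-1}G_h=(-\Delta_h+f_x(\cdot,y))^{-1}.$$

From now on $C$ denotes positive constants independent of $h,\delta,\varepsilon$ and of the step numbers.

**LEMMA 3.** *Let $V$ be continuous with $-\mu\le V\le Q$, where $0\le\mu<\pi^2$ and $Q>0$. Let $L$ be $-d^2/dt^2+V$, or $-\Delta_h+V$ with $h$ small, under zero boundary conditions. Then $L$ is invertible, and for $\varphi\ge0$ the function $v=L^{-1}\varphi$ satisfies*

$$C^{-1}\|v\|\,t(1-t)\le v(t)\le C\|\varphi\|\,t(1-t),$$

*uniformly in $V$.*

PROOF: Choose $k>0$ with $\mu<k^2<\pi^2$, and put $z(t)=\cos k(t-\frac12)-\cos\frac k2$. Then $0\le z\le Ct(1-t)$ and $Lz\ge C^{-1}$. Hence $L$ obeys the maximum principle, and the upper bound follows.

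Next, $v$ is a nonnegative supersolution for the constant potential $Q$, while $\sinh(\sqrt Q\,t)$ and $\sinh(\sqrt Q(1-t))$ are subsolutions, also on the grid. Multiply these by $\max v/\sinh\sqrt Q$ and compare with $v$ on the two sides of a maximum point. This gives the lower bound. ■

## 3. MAIN RESULTS

**THEOREM 1.** *Let $0<\varepsilon<1$ and $\lambda=\log\delta/\log\varepsilon$. For $\delta$-consistent iterations,*

$$M\le1+\max\{m,\ \kappa m-\log_{1+p}\lambda\}.\tag{10}$$

*In particular, if $\varepsilon\ge\delta$, then $N_h\le\kappa N+1$ and $N\le\kappa N_h+1$.*

PROOF: By (7), both errors at step $m$ are at most $4\eta$, where $\eta=\max\{\varepsilon,\delta^{p^m}\}$. Let $k\ge1$ be the least integer with $\lambda p^m(1+p)^k\ge1$. Then $\omega^{(k)}(\eta)\le\varepsilon$, so $M\le m+k$ by Lemma 2(a). Finally,

$$k\le1+\max\{0,\ (\kappa-1)m-\log_{1+p}\lambda\}.\qquad■$$

For $p=1$ and $\varepsilon\ge\delta$ this is (3). We also recover (3) for any $p$ when $\varepsilon$ is fixed and $\delta\to0$, since $m$ stays bounded and $\lambda\to\infty$. In the rest of the paper $0<p<1$.

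The next theorem treats iterations that attain the rate $\omega$ up to a constant.

**THEOREM 2.** *Let the iterations be $\delta$-consistent, and suppose that for some $\gamma>0$*

$$e_{n+1}\ge\gamma\,\omega(e_n)>0,\qquad n=0,1,2,\dots\tag{11}$$

*Then, for $\delta\le\varepsilon<1$,*

$$M\le\max\{m+1,\ (\kappa-1)m+C\}.\tag{12}$$

*In particular $|N-N_h|$ is bounded if $p\ge(\sqrt5-1)/2$. If $p>(\sqrt5-1)/2$, there is $\delta_0>0$ such that (3) holds whenever $\delta\le\delta_0$ and $\delta\le\varepsilon<1$. The constants $C,\delta_0$ depend only on $p,\gamma,e_0$.*

PROOF: Define $B_0=\delta$ and $B_{n+1}=e_nB_n^p$. By (11), $B_{n+1}/e_{n+1}\le\gamma^{-1}(B_n/e_n)^p$. Since $\gamma<1$, it follows that

$$B_n\le\Gamma\delta^{p^n}e_n,\qquad \Gamma=\gamma^{-1/(1-p)}/e_0.$$

Suppose first that $\Gamma\delta^{p^m}\le1/2$. Then $B_n\le e_n/2$ for $n\le m$. We claim that

$$u_n\le\max\{B_n,\delta\},\qquad n\le m.\tag{13}$$

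This holds for $n=0$. Assume it for some $n<m$. Since $\delta\le\varepsilon<e_n$, we have $u_n\le e_n$, and (6) gives $u_{n+1}\le\max\{e_nu_n^p,\delta\}$. If $B_n\ge\delta$, then $e_nu_n^p\le B_{n+1}$. If $B_n<\delta$, there is $j<n$ with $B_j\ge\delta>B_{j+1}$, and

$$e_nu_n^p\le e_j\delta^p\le B_{j+1}<\delta.$$

This proves (13). By (7), $|e_m-e_m^h|\le\max\{e_m/2,\varepsilon\}+2\varepsilon$. One of these two errors is at most $\varepsilon$, so both are at most $6\varepsilon$. The next step divides them by at least $16$. Hence $M\le m+1$.

In the remaining case,

$$\log(1/\delta)<p^{-m}\log(2\Gamma).\tag{14}$$

Lemma 2(a) gives $M\le1+\log_{1+p}\log_2(1/\delta)$, so $M\le(\kappa-1)m+C$. This proves (12).

The inequality $\kappa\le2$ is equivalent to $p(1+p)\ge1$, that is, to $p\ge(\sqrt5-1)/2$. If $\kappa<2$, then in the second case $m\le M\le(\kappa-1)m+C$ bounds $m$, and (14) bounds $1/\delta$. For small $\delta$ only the first case can therefore occur. ■

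We now replace (11) by convexity. The monotone behaviour of Newton's method for convex problems is classical [9, Section 13.3]. We use it to restart the estimate (7), at the price of one step for each restart.

**THEOREM 3.** *In problem (9), let $f$ be convex in $x$, with $\inf f_x>-\pi^2$. For small $h$, $\delta$-consistent iterations and $\delta\le\varepsilon<1$,*

$$|N-N_h|\le\frac{\log(m+1)}{\log\kappa'}+C.\tag{15}$$

PROOF: Put $L_n=-d^2/dt^2+f_x(\cdot,x_n)$. The function $L_n(x_{n+1}-x^*)$ is the first order Taylor remainder of $f$ at $x_n$, evaluated at $x^*$. For $n\ge1$, the function $L_n(x_n-x_{n+1})$ is the remainder at $x_{n-1}$, evaluated at $x_n$. Both are nonnegative by convexity. Lemma 3 gives, for $n\ge1$,

$$x_{n+1}\le x_n,\qquad C^{-1}e_n\,t(1-t)\le x_n-x^*\le Ce_{n-1}^{1+p}\,t(1-t).\tag{16}$$

The same statements hold for $y_n$, $y^*$ and $e_n^h$.

Let $\{a_n\}$ be the one of $\{Rx_n\}$, $\{y_n\}$ whose iteration has count $m$, and let $\{b_n\}$ be the other. Denote the corresponding errors, $e_n$ or $e_n^h$, by $\alpha_n$ and $\beta_n$. Call a pair $(n,l)$ *good* if

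$$\beta_{l+k}\le\alpha_{n+k}+3\delta^{p^k}\qquad\text{for all }k\ge0.\tag{17}$$

By (7), $(0,0)$ is good. We claim that there is $n_0\ge2$, independent of $h$, $\delta$ and $\varepsilon$, such that

$$l\ge n\ge n_0\ \text{ and }\ \beta_l\le4\alpha_n\quad\Longrightarrow\quad(n,l+1)\text{ is good}.\tag{18}$$

By Lemma 2(a), $\beta_l$ is uniformly small for $l\ge n_0$ if $n_0$ is large. With the constants of (16) we then have $C\beta_l^{1+p}\le C^{-1}\alpha_n$. So at every grid point the error of $b_{l+1}$ is at most that of $a_n$. By (5), $\|(b_{l+1}-a_n)_+\|\le\delta$, where $(\cdot)_+$ denotes the positive part.

Put $v_k=\|(b_{l+1+k}-a_{n+k})_+\|$, and apply (8) to the steps from $a=a_{n+k}$ and $b=b_{l+1+k}$. The first two terms on its right are images under $G_h$ of grid functions. The first of these functions is nonnegative by convexity. The second is at least $-C\beta_lv_k^p$, because $f_x$ is nondecreasing and Hölder in $x$, and the sequence $\{b_n\}$ decreases. Since $F_h'(a)^{-1}G_h$ is a bounded positive operator,

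$$v_{k+1}\le C\beta_lv_k^p+\tfrac14\delta\le\tfrac12v_k^p+\tfrac14\delta$$

for large $n_0$. Hence $v_k\le\delta^{p^k}$. The error functions are nonnegative, so (5) gives $\beta_{l+1+k}\le\alpha_{n+k}+v_k+2\delta$. This proves (18).

By Theorem 1 we may assume $m\ge1$. Since $\alpha_{m-1}>\varepsilon\ge\delta$, Lemma 2(a) gives

$$\alpha_{m-1-S}\ge\delta^{(1+p)^{-S}},\qquad0\le S\le m-1.\tag{19}$$

Suppose that $(n,l)$ is good, $l\ge n$, and $S=m-1-n\ge\kappa n_0$. Take $k=\lfloor S/\kappa\rfloor\ge n_0$. Then $p^k\ge(1+p)^{-(S-k)}$, so (19) gives $\delta^{p^k}\le\alpha_{n+k}$. By (17) and (18), the pair $(n+k,l+k+1)$ is good. This operation increases $l-n$ by one and replaces $S$ by a number $S'$ with

$$S'-\kappa\le(S-\kappa)/\kappa'.$$

Start from $(0,0)$ and repeat the operation until $S<\kappa n_0$. The number $j$ of repetitions is at most $1+\log m/\log\kappa'$. We arrive at a good pair $(n,n+j)$ for which $k=m-n$ satisfies $1\le k<\kappa n_0+1$. By (17), $\beta_{m+j}\le4\varepsilon^{p^k}$. Lemma 2(a) now gives $M\le m+j+\lceil(\kappa-1)k\rceil$, which proves (15). ■

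**Remark.** By Lemma 2(a), $\frac{15}{16}e_n\le\|x_{n+1}-x_n\|\le\frac{17}{16}e_n$, and likewise for $y_n$. Testing the length of the step instead of the error therefore changes each count by at most one.

## 4. APPLICATIONS

**Example 1.** Take

$$f(t,x)=x_+^{1+p}-g(t),$$

with $g$ continuous. On nonnegative vectors the scheme is the system (38) of [2], with a right-hand side added. Suppose that $x_n\ne x^*$ for all $n$. We show that, *for every $0<p<1$, inequality (3) holds for $C\delta\le\varepsilon<1$ when $h$ and $\delta$ are small.*

The Taylor remainder

$$W(s)=f(t,x^*)-f(t,x^*+s)+f_x(t,x^*+s)s$$

satisfies $0\le W(s)\le|s|^{1+p}$. For $s>0$, the quotient $W(s)/s^{1+p}$ equals

$$p(1+p)\int_0^1r\,(r+x^*/s)^{p-1}dr\quad\text{if }x^*(t)\ge0,\qquad (1-|x^*|/s)_+^p\,(p+|x^*|/s)\quad\text{if }x^*(t)<0.$$

The first expression is nondecreasing in $s$. The second lies between $p$ and $1+p$ times a nondecreasing function. Thus, for $0<\theta\le1$,

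$$W(s')\le(1+1/p)\,\theta^{1+p}W(s)\qquad\text{if }0\le s'\le\theta s.\tag{20}$$

Keep the notation of the last proof, and put $\tilde a_n=a_n-Rx^*$ and $\tilde b_n=b_n-Rx^*$. For a bounded potential $V\ge0$, the identity $G_h\varphi=L^{-1}\varphi+G_h(VL^{-1}\varphi)$ and Lemma 3 give $C^{-1}G_h\varphi\le L^{-1}\varphi\le G_h\varphi$ whenever $\varphi\ge0$. Letting $n\to\infty$ in (5) gives $4d\|F_h(Rx^*)\|\le\delta$. Hence (8), with $b=b_+=Rx^*$, yields

$$C_0^{-1}G_hW(\tilde a_n)-C_0\delta\le\tilde a_{n+1}\le G_hW(\tilde a_n)+C_0\delta,\tag{21}$$

and the same for $\tilde b_n$. We take $C_0$ so large that also $|y^*-Rx^*|\le C_0\delta$ pointwise.

Fix $0<\theta\le1/2$ with $(1+1/p)C_0\theta^p\le1/2$. We claim that, for a large fixed $n_0$ and small $\delta$,

$$\tilde b_{n+1}\le\tfrac12\theta\tilde a_n+2C_0\delta,\qquad n\ge n_0.\tag{22}$$

By (7), both $\alpha_{n_0}$ and $\beta_{n_0}$ lie in $[e_{n_0}/2,2e_{n_0}]$ for small $\delta$. So the case $n=n_0$ follows from (16). If (22) holds for $n$, then at each grid point either $|\tilde b_{n+1}|\le4C_0\delta$ or $0\le\tilde b_{n+1}\le\theta\tilde a_n$. By (20) and (21),

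$$\tilde b_{n+2}\le\tfrac12\theta(\tilde a_{n+1}+C_0\delta)+(4C_0\delta)^{1+p}+C_0\delta.$$

For small $\delta$ this gives (22) for $n+1$.

Consequently $\beta_{n+1}\le\frac12\alpha_n+C\delta$ for $n\ge n_0$. This gives $M\le m+1$ if $m\ge n_0$ and $\varepsilon\ge2C\delta$. If $m<n_0$, then $\varepsilon\ge e_{n_0}/2\ge\delta^{p^m}$ for small $\delta$, and (10) gives the same conclusion.

**Example 2.** Fix $0<p<1$. For each of the following assertions we construct a problem (9) and a starting point $x_0$. With $y_0=Rx_0$, the iterations will be $\delta$-consistent for all small $h$, where $\delta$ is a constant multiple of $h^2$. The assertion will hold, with $\varepsilon=\delta$, along a sequence $h\to0$ on which both counts tend to infinity.

- (A) *Condition (11) holds, and $N\ge(\kappa-1)N_h-C$.*
- (B) *$N\ge\kappa N_h-C$. Moreover, (10) is an equality up to an additive constant for all $\varepsilon\in[\delta,1)$.*
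- (C) *$N_h\ge\kappa N-C$.*
- (D) *The hypotheses of Theorem 3 hold, and $N_h\ge N+\log(N+1)/\log\kappa'-C$.*

Thus (10), (12) and (15) are sharp up to additive constants. By (A), $N-N_h$ can be unbounded under (11) whenever $p<(\sqrt5-1)/2$. By Theorem 1, it is enough in each case that one count tends to infinity.

*Reduction to a scalar map.* Let $P(\xi)=\xi\nu(\xi)$, where $\nu$ is $p$-Hölder on $\mathbb R$ with constant $K$, and

$$0\le P(\xi)\le K\min\{\xi_+,r_0\}^{1+p}.\tag{23}$$

Here $K$ will depend only on $p$, and $r_0>0$ is sufficiently small in terms of $p$. Define

$$\Phi(\xi)=\frac\xi2\exp\int_0^\xi\frac{\nu(s)}{s(1-\nu(s))}\,ds.$$

Differentiation shows that $\xi-\Phi(\xi)/\Phi'(\xi)=P(\xi)$. By (23), the integrand is at most $Cs^{p-1}$ for $s>0$, and both the integral and $\nu$ lie in $[0,Cr_0^p]$. Hence $\frac12\le\Phi'\le\frac34$, and $\Phi'$ is $p$-Hölder with a constant depending only on $p$.

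Put

$$\chi=\sin^2\pi t,\qquad w=\frac{t(1-t)}4+\frac{\chi}{4\pi^2},\qquad f(t,x)=\chi\cdot\Big(\Phi\Big(\frac xw\Big)-\frac xw\Big),$$

with $f=0$ at $t=0,1$. Then $-w''=\chi$. From $\sin\pi t\le4t(1-t)$ we get $\chi\le12w$ and $\chi\le256w^2$. It follows that $f$ and $f_x$ are continuous, that $f_x$ is uniformly $p$-Hölder in $x$, and that $-6\le f_x\le-\chi$. Both $F'$ and $F_h'$ are within $3/4$ of the identity. So we may take $d=4$, with $c$ depending only on $p$. The solutions are $x^*=0$ and $y^*=0$.

Start from $x_0=r_0w$. Substitution shows that $x_n=r_nw$, where $r_{n+1}=P(r_n)$. On the grid,

$$w_h:=G_h\chi=w+\Big(\frac{h^2}{4\sin^2\pi h}-\frac1{4\pi^2}\Big)\chi,$$

and the coefficient in parentheses is asymptotic to $h^2/12$. Moreover $\tau(Rx_n,Rx_{n+1})=r_{n+1}(Rw-w_h)$ and $\|w\|-\|Rw\|=O(h^2)$. Therefore (5) holds with $\delta=Ch^2$.

Write $y_n=\xi_nw$ at the interior grid points, and let $L=-\Delta_h+f_x(\cdot,y_n)$. The discrete Newton step is

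$$Ly_{n+1}=\chi\,\Phi'(\xi_n)P(\xi_n).$$

If $v=L^{-1}(\chi\Phi'(\xi_n))$, the maximum principle gives $v\min P(\xi_n)\le y_{n+1}\le v\max P(\xi_n)$. Also

$$L(v-w_h)=|f_x(\cdot,y_n)|\,(w_h-w),$$

and the right side lies between $C^{-1}h^2\chi^2$ and $Ch^2$. Lemma 3 gives $0\le v-w_h\le Ch^2w$. Since $f_x\le0$, we also have $v-w_h\ge C^{-1}h^2G_h\chi^2\ge C^{-1}h^2w$. We conclude that

$$(1+C^{-1}h^2)\min P(\xi_n)\le\xi_{n+1}\le(1+Ch^2)\max P(\xi_n).\tag{24}$$

*The maps for (A), (B) and (C).* We prescribe a positive sequence with $r_{n+1}\le r_n^{1+p}$, and put $q_n=r_n^{1+p}/r_{n+1}\ge1$. Let $\zeta=6^{-1/(1-p)}$, so that $\zeta^p=6\zeta<1$. We may assume that $r_0\le\zeta$ and $r_0^p\le1/8$. Set

$$P(r_n(1+\rho))=r_{n+1}(1+q_n\rho^p),\qquad0\le\rho\le2\zeta,\quad n\ge0.\tag{25}$$

On the intervals $J_n=[(1+3\zeta)r_n,\ r_{n-1}/2]$, $n\ge1$, set $P=0$ in cases (A) and (B), and $P(\xi)=\xi^{1+p}$ in case (C). Outside $(0,2r_0)$ set $\nu=0$.

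On each of these pieces, $\nu$ is $p$-Hölder with a uniform constant and $0\le\nu\le2\xi_+^p$. Points $\xi<\xi'$ in different pieces satisfy $\xi'-\xi\ge C^{-1}\xi'$. So $\nu$ is $p$-Hölder on the union of the pieces, with a constant depending only on $p$. A real Hölder function on a subset of $\mathbb R$ extends to $\mathbb R$ with the same constant [8]. The positive part of such an extension gives a map satisfying (23).

Put $\rho_n=\xi_n/r_n-1$, and define numbers $s_1=h^2$, $s_{n+1}=q_ns_n^p$. Then $s_n$ is $h^{2p^{n-1}}$ times a factor that is at least one and independent of $h$. For $0<\sigma\le\zeta$, let $h(n,\sigma)$ be the largest mesh width for which $s_n\le\sigma$. For this width,

$$\log(1/h)\ge\tfrac12p^{1-n}\log(1/\sigma).\tag{26}$$

We claim that, for $h=h(n,\sigma)$,

$$\frac{\rho_{n+1}}{q_n\sigma^p}\to1\qquad(n\to\infty),\tag{27}$$

uniformly in $\sigma$ and on the grid.

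Let $D_j=\max|\log(\rho_j/s_j)|$. Since $\rho_0=0$, (24) gives $D_1\le C$. As long as $C^{-1}h^2\le\rho_j\le2\zeta$, (24) and (25) give $\rho_{j+1}\ge C^{-1}h^2$ and

$$q_j(\min\rho_j)^p\le\rho_{j+1}\le(1+Ch^{2-2p})\,q_j(\max\rho_j)^p.$$

Thus $D_{j+1}\le pD_j+Ch^{2-2p}$, and so $D_{j+1}\le C(p^j+h^{2-2p})$.

This induction continues through $j=n$. Indeed, $s_j\le s_{j+1}^{1/p}$ shows that $s_j\le\zeta$ for $j\le n$. For small $h$ and $j$ beyond a fixed index, $D_j\le\log2$, and hence $\rho_j\le2\zeta$. For the finitely many earlier indices, $D_j$ is bounded and $s_j\to0$ as $h\to0$.

Finally, consecutive mesh widths have ratio at most $2$, so $4^{-p^{n-1}}\sigma\le s_n\le\sigma$. This proves (27).

*Proof of (A).* Take $q_n=1$ for all $n$. Then (11) holds. For $h=h(n,\zeta)$, (27) gives $\rho_{n+1}\to6\zeta$. So for large $n$ all values of $\xi_{n+1}$ lie in $J_{n+1}$. By (24), $y_{n+2}=0$, and $N_h\le n+2$. On the other hand, $\log(1/e_j)\le C(1+p)^j$, while $\log(1/\delta)\ge C^{-1}p^{-n}$ by (26). Hence $N\ge(\kappa-1)n-C$.

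*Proof of (B).* Choose positive integers $n_i$ with $n_{i+1}\ge2\kappa n_i$. Take $q_n=r_n^{-p}$ at these indices and $q_n=1$ at all others. Let $n=n_i$ be large and $h=h(n,r_n)$. By (27), $\rho_{n+1}\to1$, so again $y_{n+2}=0$ and $N_h\le n+2$.

For $0\le j\le n_{i+1}-n$, (26) gives

$$\log(1/e_{n+j})\le C(1+p)^j\log(1/r_n)\le C(1+p)^jp^n\log(1/\delta).$$

If $\delta\le\varepsilon<e_n$, it follows that

$$N\ge\kappa n-\log_{1+p}\lambda-C\ge\kappa N_h-\log_{1+p}\lambda-C.$$

If $\varepsilon\ge e_n$, then $m\le n$ and $\lambda\ge C^{-1}p^{-n}$, so the right side of (10) is at most $m+C$. This proves (B).

*Proof of (C).* Put $r_1=r_0^{1+p}$ and, recursively, $r_{n+1}=h(n,r_n)^4$. This is well defined because $s_n$ involves only $r_1,\dots,r_n$. Also $r_{n+1}\le r_n^2$ by (26).

Let $n$ be large and $h=h(n,r_n)$. Then $N\le n+1$. By (27), $r_{n+1}\rho_{n+1}$ is asymptotic to $r_n^{1+2p}$, so $r_n^3\le\xi_{n+1}\le r_n/2$. The interval $J_{n+1}$ contains $[h,r_n/2]$. Hence (24) gives

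$$r_n^{3(1+p)^j}\le\xi_{n+1+j}\le r_n/2$$

for as long as the left side is at least $h$. By (26), this is so for $j\le(\kappa-1)n-C$. For these $j$ we have $e_{n+1+j}^h\ge C^{-1}h>\delta$. Therefore $N_h\ge\kappa n-C$.

*Proof of (D).* Given a positive sequence with $r_{n+1}\le r_n^{1+p}$, let $P=0$ on $(-\infty,0]$, let $P=r_1$ on $[r_0,\infty)$, and let

$$P(\xi)=\min\{r_{n+1}+2\xi(\xi-r_n)^p,\ r_n\},\qquad r_n\le\xi\le r_{n-1},\quad n\ge1.\tag{28}$$

This map is continuous and nondecreasing, $P(r_n)=r_{n+1}$, and (23) holds.

On each branch, $\nu$ is either a function with derivative bounded by $3\xi^{p-1}$ or the sum of such a function and $2(\xi-r_n)^p$. An interval $[\xi,2\xi]$ meets a bounded number of branches, and more distant points are covered by $0\le\nu\le3\xi_+^p$. So $\nu$ is $p$-Hölder with a constant depending only on $p$.

The map $P$ is locally absolutely continuous on $(0,\infty)$, and $(\log\Phi')'=P'/(\xi-P)\ge0$ there. Thus $f$ is convex in $x$. Since $f_x\ge-6$, Theorem 3 applies.

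Let $\mu_l=\min\xi_l$. For small $h$, (24) gives $\mu_{l+1}\ge(1+h^3)P(\mu_l)$. In particular $\mu_n\ge r_n$ for all $n$. By (28),

$$P(r_n(1+\rho))\ge r_{n+1}+r_n^{1+p}\rho^p,\qquad0\le\rho\le1,\quad n\ge1.$$

So if $\mu_l\ge r_n$, then $\mu_{l+k}\ge r_{n+k}(1+h^{3p^{k-1}})$ for all $k\ge1$. Suppose in addition that, for some $k\ge1$ and $r=r_{n+k}$,

$$h^{3p^{k-1}}\ge r,\qquad r_{n+k+1}=r^6.\tag{29}$$

Then $\mu_{l+k+1}\ge r^{1+2p}\ge r^3$, and (28) gives

$$\mu_{l+k+2}\ge P(r^3)=r_{n+k+1}.\tag{30}$$

The discrete iteration has thus fallen one more step behind.

We construct $\{r_n\}$ in stages so that this happens repeatedly. Suppose that $r_0,\dots,r_n$ have been chosen. Take a new, sufficiently small $h$ with $\log(1/h)\ge\log^2(1/r_n)$, and put

$$T=\log_{1+p}\frac{\log h}{\log r_n}.$$

Its initial value $T_0$ is at least $\frac12\log_{1+p}\log(1/h)$.

Continue the sequence by $r_{i+1}=r_i^{1+p}$ up to the first $k\ge1$ satisfying the inequality in (29). That inequality reads $\kappa k\ge T+\log_{1+p}(3/p)$. Then put $r_{n+k+1}=r_{n+k}^6$, and replace $n$ by $n+k+1$. This replaces $T$ by a number $T'$ with

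$$T/\kappa'-C_1\le T'\le T-1,$$

where $C_1>0$ depends only on $p$. Repeat, with the same $h$, as long as $T\ge\kappa'C_1$. Since $T'+\kappa C_1\ge(T+\kappa C_1)/\kappa'$, the number $j$ of repetitions is at least $\log T_0/\log\kappa'-C$.

The stage ends at an index $n$ with $0\le T<\kappa'C_1$. However the sequence is continued, $N\le n+C$. By (30), $\mu_{n+j}\ge r_n\ge h$, so $N_h>n+j$. Lemma 2(a) gives $N\le2T_0+C$. Therefore

$$N_h-N\ge j-C\ge\frac{\log(N+1)}{\log\kappa'}-C.$$

Carrying out infinitely many stages, with $h\to0$, defines a single function $f$ for which (D) holds. ■
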